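# Sharper VC Dimension Bounds for Fréchet Balls with Short Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the VC dimension of Fréchet balls that are centered at polygonal curves with $k$ vertices and act on curves with $m$ vertices in $\mathbb R^d$, where $d\ge 2$ is fixed and $2\le k\le m$. The proof of the known $O(dk\log(km))$ bound gives the leading term $(2dk+2)\log_2 m$. For every $\varepsilon>0$, we lower the bound to $((2d-1+\varepsilon)k+2)\log_2 m+O_{d,\varepsilon}(k\log k)$. We also prove a lower bound of $\frac32 d(k-4)\log_2 m-O(dk\log k)$. When $k\to\infty$ and $\log m/\log k\to\infty$, the two bounds meet in the plane, where the VC dimension is $(3+o(1))k\log_2 m$. In the same regime, the VC dimension under the weak Fréchet distance is $(1+o(1))dk\log_2 m$ for every fixed $d\ge2$. For the Fréchet distance with $d\ge 3$, the leading constant is not determined.

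## 1 Introduction.

The VC dimension of metric balls governs how many curves must be sampled for range counting and classification under the Fréchet distance [DNPP]. We ask for its leading term when the centers of the balls have far fewer vertices than the input curves.

Let $\mathbb X^d_\ell$ be the set of polygonal curves with $\ell$ vertices in $\mathbb R^d$. A *matching* of two curves is a simultaneous continuous traversal of both, from their first vertices to their last, that never moves backward. Its *cost* is the largest Euclidean distance between two points visited at the same time. The *Fréchet distance* $d_F$ is the minimum cost of a matching. Allowing backward moves gives the *weak Fréchet distance* $\hat d_F$.

We write $\mathrm{VC}(d,k,m)$ for the VC dimension of the ranges $\{\tau\in\mathbb X_m^d: d_F(\sigma,\tau)\le r\}$, where $\sigma\in\mathbb X_k^d$ and $r\ge0$. We write $\widehat{\mathrm{VC}}(d,k,m)$ for its analogue under $\hat d_F$. Throughout, $d\ge2$ is fixed, $2\le k\le m$, and logarithms are binary. Hidden constants may depend on $d$. We say that the centers are *short* if $k\to\infty$ and $\log m/\log k\to\infty$.

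### 1.1 Previous work.

**Upper bounds.** Driemel, Nusser, Phillips and Psarros [DNPP] obtained the bounds $O(d^2k^2\log(dkm))$ for $d_F$ and $O(d^2k\log(dkm))$ for $\hat d_F$. Cheng and Huang [CH] and, independently, Brüning and Driemel reduced both to $O(dk\log(km))$; see also their joint paper [BCDH]. The proof in [CH] counts sign vectors of polynomials in the $dk+1$ parameters of a ball. It shows that balls cut at most $O(nkm^2)^{dk+1}$ subsets out of $n$ curves, and at most $O(nkm)^{dk+1}$ under $\hat d_F$. Hence
$$\mathrm{VC}(d,k,m)\le(2dk+2)\log m+O(k\log(k\log m)),\tag{1}$$
$$\widehat{\mathrm{VC}}(d,k,m)\le(dk+1)\log m+O(k\log(k\log m)).\tag{2}$$

**Lower bounds.** For both distances, Driemel et al. [DNPP] proved $\Omega(\max\{k,\log m\})$ for $d\ge2$ and $\Omega(\max\{dk\log k,\log(dm)\})$ for $d\ge4$. These bounds do not show whether the factor of two between (1) and (2) is real.

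**Techniques.** We use the predicates of Afshani and Driemel [AD] and the polynomial partitioning of Guth and Katz [GK], applied recursively as in [AMS]. Grouping pairs of vertices by canonical subcurves is familiar from Fréchet distance oracles [BHO+]. Our treatment of envelopes in Lemma 4.1 is modeled on block arguments for Davenport–Schinzel sequences [SA]. Koltun and Sharir [KS] studied the related problem of overlaying envelopes of trivariate functions.

### 1.2 Our results

*Upper bound.* For every $\varepsilon>0$, we prove that
$$\mathrm{VC}(d,k,m)\le((2d-1+\varepsilon)k+2)\log m+O_\varepsilon(k\log k).$$
The factor of two in (1) comes from predicates that involve two vertices of an input curve. When such a predicate decides the answer, its first vertex is constrained by the earlier edges of the center, and its second vertex by the later edges. We count once in each direction and take the geometric mean.

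*Lower bound.* For $k\ge5$ and $m\ge k+25$, we prove that
$$\mathrm{VC}(d,k,m)\ge\tfrac32d(k-4)\left\lfloor\log\tfrac{m-k-11}{7}\right\rfloor.$$
The construction stores three integers in every two coordinates of the center.

*Weak Fréchet distance.* For $k\ge7$ and $m\ge k+16$, we prove that
$$\widehat{\mathrm{VC}}(d,k,m)\ge d(k-6)\left\lfloor\log\tfrac{m-k}{8}\right\rfloor.$$

For short centers, the resulting coefficients of $k\log m$ are as follows.

| Distance | Upper bound from [CH] | This paper |
|---|---|---|
| $d_F$, $d=2$ | $4$ | exactly $3$ |
| $d_F$, fixed $d\ge3$ | $2d$ | between $3d/2$ and $2d-1$ |
| $\hat d_F$, fixed $d\ge2$ | $d$ | exactly $d$ |

Thus, for short centers, the order of magnitude in [CH] cannot be improved. Its constant is optimal for $\hat d_F$, and it is suboptimal for $d_F$ in every fixed dimension $d\ge 2$.

## 2 Tools from algebraic geometry

For a family $G$ of polynomials, $Z(G)$ denotes their common real zero set, and $Z(\emptyset)$ is the whole space. We write $b_0$ for the number of connected components.

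**Theorem 2.1** ([BB, Theorem 1.1]). *Let $Z\subseteq\mathbb R^\omega$ have dimension at most $e$ and be defined by polynomials of degree at most $t_0$. Deleting from $Z$ the zero sets of $s$ polynomials of degree at most $t$, where $t\ge2t_0$, leaves at most $2^s(Ct_0)^\omega t^e$ components. Here $C$ is an absolute constant.*

**Theorem 2.2** ([GK]; [G, Theorem 1.4]). *Let $\mu$ be a finite absolutely continuous measure on $\mathbb R^\omega$, and let $K\ge1$. There is a nonzero polynomial $p$ of degree at most $K$ such that each component of $\mathbb R^\omega\setminus Z(p)$ carries an $O_\omega(K^{-\omega})$ fraction of $\mu$.*

A set in $O(1)$ dimensions is *simple* if it is defined by a first-order formula of size $O(1)$ with real coefficients. By quantifier elimination, membership in it is a Boolean function of the signs of $O(1)$ nonzero polynomials of degree $O(1)$. A simple set *splits* a connected set if it contains some but not all of its points. In that case the connected set meets the zero set of one of these polynomials. A finite simple set has $O(1)$ points.

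A sign vector is *strict* if it has no zero entry. A finite indexed family of polynomials is in *general position* if, at every point, the members that vanish have linearly independent gradients. By Sard's theorem, this can be achieved by subtracting arbitrarily small constants. The next lemma is essentially due to Warren [W].

**Lemma 2.3.** *If $\mathcal G$ is in general position, then at most $\sum_{G\subseteq\mathcal G}b_0(\Omega\cap Z(G))$ strict sign vectors occur in an open semialgebraic set $\Omega$.*

*Proof.* Let $f(S,\mathcal G)$ count the components that remain of $S$ after the zero sets of the members of $\mathcal G$ are deleted. Deleting a closed connected smooth hypersurface from a manifold adds at most one component. Therefore
$$f(\Omega,\mathcal G)\le f(\Omega,\mathcal G\setminus\{g\})+f(\Omega\cap Z(g),\mathcal G\setminus\{g\}).$$
By general position, the same inequality applies recursively on each manifold $\Omega\cap Z(G)$. Unfolding the recursion gives the bound. ∎

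We also need a form of the classical argument that charges each cell to its lowest point.

**Lemma 2.4.** *Let $\mathcal G$ be a finite indexed family of polynomials of degree $O(1)$ in $\omega=O(1)$ variables. There is a set $\Sigma\subseteq\{-1,1\}^{\mathcal G}$ that contains every realizable strict sign vector, in which each $\xi$ has a real height and a basis $G(\xi)\subseteq\mathcal G$ of size at most $\omega$, such that:*

*(i) every subfamily is the basis of $O(1)$ vectors;*

*(ii) flipping the sign of any one member of $G(\xi)$ gives a vector in $\Sigma$ of smaller height.*

*Proof.* Fix one point for each realizable strict sign vector, and put $\mathcal G$ in general position without changing the signs at these points. Let $\Sigma$ be the set of strict sign vectors of the perturbed family.

Let $h(y)=\|y-c\|^2$. For almost every $c$, the critical points of $h$ on each $Z(G)$ are isolated [M, Theorem 6.6]. They form a simple set, so there are $O(1)$ of them. We also require that, for $g\in G$, no $y\in Z(G)$ be critical on $Z(G\setminus\{g\})$. A violation puts $c-y$ in the span of $|G|-1$ gradients at $y$. This excludes a set of points $c$ of dimension at most $(\omega-|G|)+(|G|-1)<\omega$.

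For $\xi\in\Sigma$, let $y$ minimize $h$ on $C_\xi=\{\xi_g\, g\ge0\text{ for all }g\}$. The height of $\xi$ is $h(y)$, and its basis $G$ consists of the members that vanish at $y$. A neighborhood of $y$ in $Z(G)$ lies in $C_\xi$, so $y$ is critical on $Z(G)$. Since $y$ determines $\xi$ outside $G$, (i) follows.

Let $g\in G$, and let $\xi'$ be obtained by flipping $\xi_g$. Then $\xi'\in\Sigma$, by the independence of the gradients at $y$. Arbitrarily near $y$, there are points of $Z(G\setminus\{g\})$ where $h$ is smaller. They are not in $C_\xi$, so they are in $C_{\xi'}$. This proves (ii). ∎

## 3 Characterizing the decisive predicates

Let $\sigma=(w_1,\dots,w_k)$ and $\tau=(v_1,\dots,v_m)$ have no edges of length zero, and let $r>0$. For $y=(w,w',r)$ and $e=w'-w$, define
$$L_x(y),\,R_x(y)=\langle v_x-w,e\rangle\mp\sqrt{\max\{0,\ \langle v_x-w,e\rangle^2-\|e\|^2(\|v_x-w\|^2-r^2)\}}.$$
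Give the point $w+se$ the coordinate $s\|e\|^2$. If $v_x$ is within distance $r$ of the line $ww'$, then $[L_x,R_x]$ is the part of the line within distance $r$ of $v_x$.

Put $y_j=(w_j,w_{j+1},r)$. For $x<x'$, the *comparison $(x,x')$ in row $j$* is the statement $L_x(y_j)\le R_{x'}(y_j)$. It depends only on $r$ and the directed line $w_jw_{j+1}$.

A *route* is an integer sequence $1=s_1\le\dots\le s_k=m-1$. Its *window* in row $j$ is $W_j=\{s_j+1,\dots,s_{j+1}\}$. The route is *admissible* if the following conditions hold.

- (A1) $\|w_1-v_1\|\le r$ and $\|w_k-v_m\|\le r$.
- (A2) For $1<j<k$, the vertex $w_j$ is within distance $r$ of the edge $v_{s_j}v_{s_j+1}$. Moreover, if $1<j<j'<k$ and $s_j=s_{j'}$, the directed line of this edge has points $p\le p'$ within distance $r$ of $w_j$ and $w_{j'}$, respectively.
- (A3) For every $j$ and every $x\in W_j$, the vertex $v_x$ is within distance $r$ of the edge $w_jw_{j+1}$.

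These conditions use the predicates $P_1,\dots,P_5$ of [AD, CH], and the comparisons play the role of $P_6$. For a fixed $\tau$, the signs of $O(k^2m)$ polynomials of degree $O(1)$ in $(\sigma,r)$ determine all admissible routes. The next lemma restates the characterization in [AD].

**Lemma 3.1.** *We have $d_F(\sigma,\tau)\le r$ if and only if there is an admissible route such that, in each row $j$, all comparisons between indices of $W_j$ are true.*

*Proof.* Given a matching of cost at most $r$, merge the interior vertices of the two curves in the order in which they are visited. For $1<j<k$, let $s_j-1$ count the interior vertices of $\tau$ that precede $w_j$. The matched points certify (A1)–(A3) and the comparisons.

Conversely, match each $v_{x'}$ with $x'\in W_j$ to the point of the line $w_jw_{j+1}$ with coordinate $\max(\{0\}\cup\{L_x:x\in W_j,\ x\le x'\})$. These points are in order. By (A3) and the comparisons, they lie on the edge and within distance $r$ of their partners. The same rule, with (A2), places the interior vertices of $\sigma$ on the edges of $\tau$. Consecutive matched pairs lie on a common pair of edges, so linear interpolation completes the matching. ∎

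Admissible routes can be *spliced*. If the windows of $s'$ and $s$ in row $j$ share an index, then $(s'_1,\dots,s'_j,s_{j+1},\dots,s_k)$ is admissible. Indeed, $s'_j<s_{j+1}$, so (A2) imposes no new condition, and the new window lies in the union of the old ones.

Suppose that $m$ is a power of two. A *block* is a dyadic interval of $[m]=\{1,\dots,m\}$. We write $J<J'$ if every index of $J$ precedes every index of $J'$. Let $B(x,x')$ be the smallest block containing $x$ and $x'$. We call its size the *span* of the comparison $(x,x')$.

Suppose further that each row $j$ and block $J$ come with two *lists* $\Lambda_j(J),\Lambda'_j(J)\subseteq J$ of size at most $Q$. The lists are *correct* at $(\sigma,r)$ if each $\Lambda_j(J)$ contains a maximizer of $L_x(y_j)$ over $J$, and each $\Lambda'_j(J)$ contains a minimizer of $R_x(y_j)$ over $J$.

**Lemma 3.2.** *The admissible routes and the lists determine a Boolean function $\Phi$, defined on arbitrary assignments $\xi$ of truth values to the comparisons, with the following properties.*

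*(i) Suppose that $(\sigma,r)$ has these admissible routes and the truth values $\xi$, and that the lists are correct at $(\sigma,r)$. Then $\Phi(\xi)=1$ if and only if $d_F(\sigma,\tau)\le r$.*

*(ii) Suppose that flipping the comparison $(x,x')$ in row $j$ changes $\Phi(\xi)$, and let $B=B(x,x')$. Then $x$ lies in a set of $O(Q\log m)$ indices determined by $j$, $B$, and the rows of $\xi$ before $j$. Likewise, $x'$ lies in a set of $O(Q\log m)$ indices determined by $j$, $B$, and the rows of $\xi$ after $j$.*

*Proof.* In row $j$, a pair of blocks $I<I'$ *passes* if $\xi$ makes every comparison in $\Lambda_j(I)\times\Lambda'_j(I')$ true. A pair $J<J'$ is *covered* if some passing pair $I<I'$ has $I\supseteq J$ and $I'\supseteq J'$. A window is *good* if all pairs of blocks $J<J'$ inside it are covered. Subintervals of good windows are good. Set $\Phi(\xi)=1$ if some admissible route has only good windows. The function $\Phi$ is monotone.

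Under the assumptions of (i), the pair $(I,I')$ passes exactly when $\max_I L\le\min_{I'}R$. So a window is good exactly when all its comparisons are true, and Lemma 3.1 gives (i).

For (ii), let $\xi^+$ and $\xi^-$ be the assignments in which the given comparison is true and false, respectively. Then $\Phi(\xi^+)=1$ and $\Phi(\xi^-)=0$. Choose a route $s$ that certifies $\Phi(\xi^+)=1$ with $|W_j|$ minimum. Under $\xi^-$, the window $W_j$ contains an uncovered pair $J<J'$. Choose one with $|J|+|J'|$ maximum.

Under $\xi^+$, this pair is covered by some $I<I'$ that does not pass under $\xi^-$. Hence $x\in\Lambda_j(I)$ and $x'\in\Lambda'_j(I')$. It follows that $I$ lies in the left half of $B$ and $I'$ lies in the right half. The last index $b$ of the left half satisfies $\max J\le b<\min J'$, so $b\in W_j$.

Consider the admissible routes $s'$ whose window in row $j$ contains $b$ and whose earlier windows are good. The route $s$ is one of them. If another had $s'_j>s_j$, splicing would contradict the minimality of $|W_j|$. So $s_j$ is the maximum of $s'_j$ over these routes, and it is determined by $j$, $B$, and the earlier rows.

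We claim that either $I$ is the left half of $B$, or the parent of $I$ contains $s_j$. Suppose that $I$ is not the left half. Then the parent $P$ of $J$ lies in the parent of $I$, which lies in the left half. Thus $P<J'$, and $(P,J')$ is uncovered under $\xi^-$. By maximality, $P\not\subseteq W_j$. Since $P$ meets $W_j$ and $\max P\le b$, it contains $s_j$. This proves the claim.

There are therefore $O(\log m)$ possibilities for $I$, and $O(Q\log m)$ for $x$. The statement for $x'$ is symmetric. There, $s_{j+1}$ is a minimum determined by the later rows, and either $I'$ is the right half of $B$ or its parent contains $s_{j+1}+1$. ∎

## 4 Bounds on the VC dimension.

### 4.1 Upper bound.

Let $T=\{\tau_1,\dots,\tau_n\}\subseteq\mathbb X^d_m$ be shattered. By (1), $n=O(k\log m)$. Subdividing edges, we may assume that $m$ is a power of two. This affects the final bound by $O(k)$.

Choose a center and a radius for each subset of $T$, and enlarge each radius slightly so that no curve lies exactly at that distance. Since $d_F$ is continuous in the vertices, we can perturb $T$ to remove edges of length zero. Each subset is then realized throughout an open ball of parameters $(\sigma,r)\in\mathbb R^D$, where $D=dk+1$. Let $\mu$ be the probability measure that spreads mass $2^{-n}$ uniformly over each of these balls.

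**Partition trees.** Let $\omega=2d+1$, and let $K$ be a large integer to be fixed later. Hidden constants do not depend on $K$. By Theorems 2.1 and 2.2, there is a constant $c$ such that a partitioning polynomial of degree at most $K$ has the following properties.

- The complement of its zero set has at most $cK^\omega$ components.
- Each component carries at most a $cK^{-\omega}$ fraction of the mass.
- Each simple set used below splits at most $cK^{\omega-1}$ components.

Put
$$H=\lceil\log_K m\rceil,\qquad \lambda=K\,2^{cK^\omega},\qquad N=\lambda nk\,2^H.$$
The quantities $K$, $H$, $\log m$ and $O(1)^H$ are all $N^{O(1)}$.

For each row $j$, we build a tree of depth $H$ whose root is $\mathbb R^\omega$. At a node $\Omega$, take a partitioning polynomial for the distribution of $y_j$ restricted to $\Omega$. The children are the sets $\Omega\cap O$ of positive mass, where $O$ ranges over the components of the complement of its zero set.

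For each curve and each block $J$, a node $\Omega$ has two lists. The first contains every index that is the smallest maximizer of $L_x(y)$ over $J$ for some $y\in\Omega$. The second is defined in the same way from the minimizers of $R_x$. A comparison is *live* in $\Omega$ if it is not constant there. The *load* of $\Omega$ is the sum, over all curves, of

- the reciprocals of the spans of the live comparisons, and
- the sizes of the lists that have more than $\lambda$ elements.

For each curve, a block $B$ accounts for $O(|B|)$ of the load. So the root has load $O(nm\log m)$.

**Lemma 4.1.** *The loads of the children of a node sum to at most $2cK^{\omega-1}$ times its load.*

*Proof.* A comparison that is live in $\Omega\cap O$ is live in $\Omega$ and splits $O$. So it is live in at most $cK^{\omega-1}$ children.

Lists only shrink along the tree, so it remains to consider a list $\Lambda$ with $|\Lambda|>\lambda$. For $x\in\Lambda$, let $A_x$ be the set of children whose corresponding list retains $x$. Suppose that $A_x=A_z$ for some other $z\in\Lambda$. The set of points at which $x$ is preferred to $z$ is simple, and it splits the component of every child in $A_x$. Hence $|A_x|\le cK^{\omega-1}$.

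At most $2^{cK^\omega}$ indices share their set $A_x$ with no other index. Together they contribute at most $cK^\omega2^{cK^\omega}\le cK^{\omega-1}|\Lambda|$. ∎

Each leaf has mass at most $(cK^{-\omega})^H$. The expected load of the leaf containing $y_j$ is therefore at most
$$(2c^2/K)^H\cdot O(nm\log m)=N^{O(1)}.$$
By Markov's inequality, there is a $Q=N^{O(1)}$ with $Q\ge\lambda$ such that, with probability at least $1/2$, all $k-1$ leaves have load at most $Q$. In such a leaf, every list has size at most $Q$. There are at most $Q\beta$ live comparisons of span $\beta$, and at most $Qm$ in total.

This event has positive mass in at least $2^{n-1}$ parameter balls. From each of them, choose one *witness* in the event. We choose the witnesses outside the zero sets of the finitely many nonzero polynomials used below to describe predicates, which excludes only a null set. Distinct witnesses realize distinct subsets of $T$.

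**Classes of witnesses.** Let $\mathcal P$ consist of the $O(nk^2m)$ polynomials that determine the admissible routes of all curves, together with the first coordinates of the vectors $w_{j+1}-w_j$. Two witnesses are in the same *class* if they have the same leaves and the same signs on $\mathcal P$.

To count the classes, put $\mathcal P$ in general position without changing its signs at the witnesses. A tuple of leaves $(\Omega_j)$ defines the *cell* $\{(\sigma,r):y_j\in\Omega_j\text{ for all }j\}$. Fix $G\subseteq\mathcal P$ with $|G|=i\le D$, and descend all trees simultaneously. Each step introduces $k-1$ polynomials of degree at most $K$. By Theorem 2.1, it multiplies the number of tuples of nodes met by $Z(G)$ by at most $2^{O(k)}K^{D-i}$. Thus $Z(G)$ meets at most $m^{D-i}N^{O(k)}$ cells.

For a single cell, multiply the partitioning polynomials along each of its $k-1$ paths. The intersection of the cell with $Z(G)$ is a union of components of $Z(G)$ minus the zero sets of these products. It therefore has at most $2^{O(k)}(KH)^D=N^{O(k)}$ components. By Lemma 2.3, the number of classes is at most
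$$\sum_{i=0}^D|\mathcal P|^i\,m^{D-i}N^{O(k)}=m^{dk+1}N^{O(k)}.\tag{3}$$

**Fixing the radius.** Consider one class. The lists of its leaves are correct at all its witnesses, so Lemma 3.2 supplies functions $\Phi_1,\dots,\Phi_n$ that compute their subsets. We fix all comparisons that are not live to their constant values.

Describe the line $w_jw_{j+1}$ by its intersections with the two hyperplanes on which the first coordinate is $0$ and $1$. This gives a point $\ell_j\in\mathbb R^{2d-2}$. The class determines the orientation of the line, so each live comparison in row $j$ is a simple condition on $(r,\ell_j)$. Let $\mathcal G_j$ be the indexed family of the $O(Qm)$ polynomials describing these conditions. Each member belongs to exactly one comparison. From now on, we let the lines vary independently, which can only increase the number of subsets.

The zero sets of $\mathcal G_j$ leave $O(Qm)^{2d-1}$ components in $\mathbb R^{2d-1}$. Each component $\gamma$ projects to an open interval $I(\gamma)$ of radii. Choose $r(\gamma)\in I(\gamma)$ below every interval endpoint, from any row, that exceeds $\inf I(\gamma)$.

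A witness lies in one component $\gamma_j$ for each row, and the intervals $I(\gamma_j)$ have a common point. If $j_0$ maximizes $\inf I(\gamma_j)$, then $r(\gamma_{j_0})$ lies in all of them. Hence, at the cost of
$$m^{2d-1}N^{O(1)}\tag{4}$$
choices of $(j_0,\gamma_{j_0})$, we can fix the radius and all truth values in row $j_0$.

**Counting in two directions.** For each of the other $k-2$ rows, substitute this radius in $\mathcal G_j$ and apply Lemma 2.4 to obtain a set $\Sigma_j$. A tuple $\xi\in\prod_{j\ne j_0}\Sigma_j$ determines truth values for all comparisons, and hence a subset of $T$ through $\Phi_1,\dots,\Phi_n$. Represent each resulting subset by a tuple of minimum total height.

Flipping any basis member of a representative lowers its total height, so it must change the subset. Consequently, every basis member belongs to a live comparison $(x,x')$ of some curve $\tau_a$ to which Lemma 3.2(ii) applies.

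The *type* of this basis member records four items:

- the curve index $a$;
- which of the $O(1)$ polynomials of the comparison it is;
- the span $\beta$ of the comparison;
- the power of two $\alpha$ such that the number of live comparisons $(x,\cdot)$ of span $\beta$, for this curve and row, lies in $[\alpha,2\alpha)$.

There are $N^{O(k)}$ ways to specify the sizes of all bases and the types of their members. Fix one. We enumerate the representatives that agree with it in two ways. In both, once the basis of a row is known, Lemma 2.4(i) leaves $O(1)$ choices for the sign vector of that row.

First, process the rows in increasing order. For a basis member, choose $B(x,x')$ in $m/\beta$ ways. Then choose $x$ in $O(Q\log m)$ ways by Lemma 3.2(ii), and choose $x'$ in fewer than $2\alpha$ ways.

Second, process the rows in decreasing order. At most $Q\beta/\alpha$ indices $x$ start $\alpha$ or more live comparisons of span $\beta$. Choose one of them. Together with $\beta$, it determines $B(x,x')$. Then choose $x'$ in $O(Q\log m)$ ways by Lemma 3.2(ii).

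For each basis member, the two numbers of choices have product at most
$$\frac m\beta\cdot2\alpha\cdot\frac{Q\beta}{\alpha}\cdot O(Q\log m)^2=mN^{O(1)}.$$
There are at most $(2d-2)(k-2)$ basis members. The number of representatives is at most the geometric mean of the two counts. Summing over the types, it is at most
$$m^{(d-1)(k-2)}N^{O(k)}.\tag{5}$$

Multiplying (3), (4) and (5) gives $2^{n-1}\le m^{(2d-1)k+2}N^{O(k)}$. Since $n=O(k\log m)$,
$$\log N\le\frac{\log m}{\log K}+\log\lambda+O(\log k+\log\log m).$$
Choose $K$ sufficiently large in terms of $d$ and $\varepsilon$, and use $\log\log m\le\delta\log m+O_\delta(1)$ for a small $\delta>0$. We obtain the following result.

**Theorem 4.2.** *Fix $d\ge2$ and $\varepsilon>0$. For all $2\le k\le m$,*
$$\mathrm{VC}(d,k,m)\le((2d-1+\varepsilon)k+2)\log m+O_{d,\varepsilon}(k\log k).$$

### 4.2 Lower bound.

Let $M\ge2$ be a power of two. All balls will have radius 1, and their centers will be perturbations of a staircase.

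Let $u_j$ be the first standard basis vector for odd $j$, and the second for even $j$. Define $\bar w_1=0$ and $\bar w_{j+1}=\bar w_j+u_j/2$. A center $\sigma$ has the vertices
$$w_j=\bar w_j+\tfrac12\eta^3z_j.$$
The vectors $z_j$ come from a finite set that does not depend on $\eta$, and $\eta>0$ is chosen last. In this subsection and the next, constants in estimates involving $\eta$ may depend on all other parameters.

For $1<j<k$, a *forward direction* at $j$ is a unit vector $\nu\perp u_j$ with $\|\nu+u_{j-1}\|\le0.1$. A *backward direction* is a unit vector $\nu\perp u_{j-1}$ with $\|\nu-u_j\|\le0.1$. Reversing the staircase exchanges the two notions.

**Reading a fractional part.** Fix a forward direction $\nu$ at $j$, and let $t=\langle z_j,\nu\rangle$. Assign coordinates $(x,y)$ to a point $q$ by
$$q=\bar w_j+\eta x\,u_j+\tfrac12\eta^2y\,\nu+q^\perp,\qquad q^\perp\perp u_j,\nu.$$
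The points of $w_{j-1}w_j$ with bounded $y$ have $x=O(\eta^2)$. The points of $w_jw_{j+1}$ with bounded $x$ have $y=\eta t+O(\eta^2)$. In both cases, $q^\perp=O(\eta^2)$. Define
$$U(\alpha,\beta)=\bar w_j+\eta\alpha u_j+(1+\tfrac12\eta^2\beta)\nu,\qquad V(\alpha,\beta)=\bar w_j+\eta\alpha u_j+(-1+\tfrac12\eta^2\beta)\nu.$$
The *excess* of $v$ at $q$ is $(\|q-v\|^2-1)/\eta^2$. At the points just described, the excesses of $U(\alpha,\beta)$ and $V(\alpha,\beta)$ are, respectively,
$$(x-\alpha)^2+\beta-y+O(\eta^2)\quad\text{and}\quad(x-\alpha)^2-\beta+y+O(\eta^2).\tag{6}$$

We use the *gate* $V(0,14)$, the *stop* $U(5,-10)$, and the points
$$g_i=U(2,-4+\eta i),\qquad a_i=U(4,-4-\eta i),\qquad b_\gamma=V(1,1+\eta\gamma/2).$$
For $X\subseteq[M]$, the curve $\pi(X)$ visits $\bar w_1,\dots,\bar w_{j-1}$ and the gate. It then visits $g_i,a_i$ for each $i\in X\cup\{0\}$ in increasing order, and it ends at the stop.

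Assume that $t$ is positive and not an integer. Let $i^*$ be the largest element of $X\cup\{0\}$ below $t$, and put $\theta=t-i^*$.

**Lemma 4.3.** *Let $\gamma$ range over a fixed finite set. The following hold for sufficiently small $\eta$.*

*(i) Suppose that $\tau$ begins with $\pi(X)$ and later visits $b_\gamma$, where $\gamma<\theta$. In every matching of cost at most 1, the center is strictly past $w_{j+1}$ during this visit.*

*(ii) Some point $p\in w_jw_{j+1}$, within distance $O(\eta)$ of $\bar w_j$, satisfies $d_F(\sigma[w_1,p],\pi(X))\le1$ and $\|p-b_\gamma\|\le1$ for all $\gamma>\theta$.*

*Proof.* (i) Every point within distance 1 of the gate has $y\le14$. The part of $\sigma$ up to $w_{j-1}$ has $y=\Omega(\eta^{-2})$, and $y$ decreases along $w_{j-1}w_j$. At the points of this edge with $y\le14$, the stop has excess at least $1-O(\eta^2)$. Hence the center is past $w_j$ when $\tau$ reaches the stop.

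At $w_j$, the excess of $U(\alpha,\beta)$ is at least $4\alpha-4+\beta-\eta t-O(\eta^2)$. The affine expression $4\alpha-4+\beta-\eta t$ equals $\eta(i-t)$ at $g_i$, $8+O(\eta)$ at $a_i$, and $6+O(\eta)$ at the stop. Every $g_i$ after $a_{i^*}$ has $i>t$. So the entire subcurve from $a_{i^*}$ to the stop is at distance more than 1 from $w_j$. The center is therefore already past $w_j$ when $\tau$ visits $a_{i^*}$.

If (i) failed, then $a_{i^*}$ and $b_\gamma$ would be matched to points of $w_jw_{j+1}$ with coordinates $x\le x'$. Both coordinates are bounded, since both distances have a $\nu$-component of size $1+O(\eta^2)$. By (6),
$$x\ge2-\tfrac\eta4(i^*+t)-O(\eta^2),\qquad x'\le2+\tfrac\eta4(\gamma-2t)+O(\eta^2).$$
These inequalities give $\gamma\ge\theta-O(\eta)$, a contradiction.

(ii) Choose $\kappa>0$ smaller than every positive difference $\gamma-\theta$. Let $q\in w_{j-1}w_j$ have $y=13$, and let $p\in w_jw_{j+1}$ have $x=2+\eta(\kappa-i^*-t)/4$. By (6), we have the following excesses.

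- At $q$, the gate and all $g_i$ and $a_i$ have excess at most $-1+O(\eta)$.
- At $w_j$, the point $g_{i^*}$ has excess $-\eta\theta+O(\eta^2)$.
- At $p$, the stop and all $g_i$ have excess at most $-1+O(\eta)$.
- At $p$, the point $a_i$ has excess $-\eta(\kappa+i-i^*)+O(\eta^2)$, and $b_\gamma$ has excess $\frac\eta2(\kappa+\theta-\gamma)+O(\eta^2)$.

Match $(\bar w_1,\dots,\bar w_{j-1},\text{gate})$ linearly with $(w_1,\dots,w_{j-1},q)$. Keep the center at $q$ until $\pi(X)$ reaches $g_{i^*}$. While $\pi(X)$ waits there, move the center through $w_j$ to $p$, and keep it at $p$ afterward. By the convexity of balls, this matching has cost at most 1. ∎

**Three integers in two coordinates.** Let $2\le j\le k-3$. A *channel* consists of a forward direction $\nu$ at $j$ and a backward direction $\nu'$ at $j+2$. It *stores* $(i,c,i')\in[M]^3$ if
$$\langle z_j,\nu\rangle=i+\frac c{M+1},\qquad\langle z_{j+2},\nu'\rangle=i'+1-\frac c{M+1}.$$
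Apply the preceding construction to the reversed staircase, the direction $\nu'$, and a set $X'\subseteq[M]$. This gives $\pi'(X')$, $b'_\gamma$, $\theta'$ and $p'$. Put
$$\gamma_e=\frac{e-1/2}{M+1},\qquad\gamma'_e=1-\frac{e+1/2}{M+1}.$$
For $Y\subseteq[M]$, the curve $\tau(X,Y,X')$ begins with $\pi(X)$. It then visits
$$b_{\gamma_e},\quad b'_{\gamma'_e},\quad\bar w_{j+1}$$
for each $e\in\{0,\dots,M+1\}\setminus Y$ in decreasing order. It ends with the reversal of $\pi'(X')$. This curve has at most $k+7M+11$ vertices.

**Lemma 4.4.** *Suppose that the channel stores $(i,c,i')$ and that $\eta$ is sufficiently small. Then $d_F(\sigma,\tau(X,Y,X'))\le1$ if and only if $i\in X$, $c\in Y$ and $i'\in X'$.*

*Proof.* Suppose that the curve contains a triple with $\gamma_e<\theta$ and $\gamma'_e<\theta'$. By Lemma 4.3(i) and its mirror image, a matching of cost at most 1 would visit $b_{\gamma_e}$ strictly after $w_{j+1}$, and the next vertex $b'_{\gamma'_e}$ strictly before $w_{j+1}$. So no such matching exists.

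Both $\theta$ and $\theta'$ are positive. If $i\notin X$, then $\theta>1$, and $e=M+1$ gives such a triple. If $i'\notin X'$, then $\theta'>1$, and $e=0$ gives one. Otherwise, $\theta=c/(M+1)$ and $\theta'=1-\theta$. If now $c\notin Y$, then $e=c$ gives one.

Conversely, suppose that all three memberships hold. Each $b'_\gamma$ is within distance $1/\sqrt2+0.1+O(\eta)<1$ of $p$, and the same holds for each $b_\gamma$ and $p'$. We have $\gamma_e>\theta$ for $e>c$, and $\gamma'_e>\theta'$ for $e<c$. By Lemma 4.3(ii), the triples with $e>c$ are within distance 1 of $p$, and those with $e<c$ are within distance 1 of $p'$. Move the center from $p$ to $p'$ while $\tau$ waits at the copy of $\bar w_{j+1}$ between these two groups. Lemma 4.3(ii) supplies the rest of the matching. ∎

Let $f_j=\lceil d/2\rceil$ if $j\equiv2,3\pmod4$, and let $f_j=\lfloor d/2\rfloor$ otherwise. At each interior vertex, choose a basis of $\mathbb R^d$ consisting of $f_j$ forward directions and $d-f_j$ backward directions. To do so, start with $-u_{j-1}$ and $u_j$. For each remaining standard basis vector, add one tenth of it to one of these two vectors and normalize.

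Since $f_j=d-f_{j+2}$, we can pair the forward directions at $j$ with the backward directions at $j+2$. This yields $\sum_{j=2}^{k-3}f_j\ge d(k-4)/2$ channels. The directions at each vertex are independent, so all channels can store arbitrary triples simultaneously.

Identify $[M]$ with the strings of $\log M$ bits. For each channel, each of its three integers, and each bit position, take one curve $\tau(X,Y,X')$. The set for the chosen integer consists of the strings with a 1 in that position, and the other two sets equal $[M]$. By Lemma 4.4, these curves are shattered. We take the largest $M$ with $k+7M+11\le m$ and subdivide edges to reach exactly $m$ vertices.

**Theorem 4.5.** *For $d\ge2$, $k\ge5$ and $m\ge k+25$,*
$$\mathrm{VC}(d,k,m)\ge\tfrac32d(k-4)\left\lfloor\log\tfrac{m-k-11}{7}\right\rfloor.$$

Theorems 4.2 and 4.5 together settle the planar case for short centers.

**Theorem 4.6.** *If $k\to\infty$ and $\log m/\log k\to\infty$, then $\mathrm{VC}(2,k,m)=(3+o(1))\,k\log m$.*

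### 4.3 Weak Fréchet distance.

We now perturb a spiral. Let $e_i$ be the unit vector at angle $i\pi/2$ in a fixed plane through the origin, and choose $0.6\ge\rho_1>\dots>\rho_k\ge0.5$. A center has the vertices $w_i=\rho_ie_i+\eta z_i$, and the radius is again 1.

Fix $j$ with $5\le j\le k-2$ and a unit vector $\nu$ close to $e_j$. Suppose that $t=\langle z_j,\nu\rangle\in[M]$. For $x\in[M+1]$, define
$$o_x=\rho_je_j+\bigl(1+\eta(x-\tfrac12)\bigr)\nu,\qquad g_x=\rho_je_j-\bigl(1-\eta(x+\tfrac12)\bigr)\nu.$$
For small $\eta$, direct expansion gives two properties.

- (a) If $x\le t$, then $\|o_x-w_j\|<1$. If $x>t$, then $\langle o_x-w_j,\nu\rangle>1$.
- (b) If $x\ge t$, then $\|g_x-w_j\|<1$. If $x<t$, then $\langle w_j-g_x,\nu\rangle>1$.

The next three properties hold with strict inequalities when $\nu=e_j$ and $\eta=0$. They therefore persist when $\nu$ is close enough to $e_j$ and $\eta$ is small.

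- (c) Each $g_x$ is within distance 1 of $w_{j\pm1}$ and $w_{j\pm2}$. Each $o_x$ is within distance 1 of $w_{j-4}$.
- (d) Among $w_{j-2},\dots,w_k$, the vertex $w_j$ maximizes $\langle\cdot,\nu\rangle$.
- (e) The numbers $\langle o_x-w_{j-2},\nu\rangle$, $\langle e_{j-4}-w_{j-2},\nu\rangle$ and $\langle w_j-e_{j-2},\nu\rangle$ exceed 1.

A *spike* to a point goes straight to that point and returns. For $X\subseteq[M]$, the curve $\tau(X)$ visits $e_1,\dots,e_{j-4}$ and makes a spike to $o_{M+1}$. For each $x\in X$ in decreasing order, it continues with
$$e_{j-3},\ \ e_{j-2},\ \ \text{a spike to }g_x,\ \ e_{j-3},\ \ e_{j-4},\ \ \text{a spike to }o_x.$$
It ends with $e_{j-3},\dots,e_{k-4}$, and it has at most $k+8M$ vertices.

**Lemma 4.7.** *We have $\hat d_F(\sigma,\tau(X))\le1$ if and only if $t\in X$.*

*Proof.* Suppose that $t\in X$. Until $\tau(X)$ reaches $g_t$, match each vertex labeled $e_i$ with $w_i$. Interpolate between these vertices, and let the center wait during spikes. At $g_t$, move the center from $w_{j-2}$ to $w_{j+2}$. From then on, match $e_i$ with $w_{i+4}$ in the same manner. Every remaining $o_x$ has $x\le t$, so the cost is at most 1 by (a)–(c).

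Suppose that $t\notin X$, and let $x$ be the smallest element of $X\cup\{M+1\}$ above $t$. In the rectangle of pairs of positions on the two curves, we construct a path along which the distance exceeds 1.

Start at $(o_x,w_k)$ and move the center backward to $w_{j-2}$. The distance exceeds 1 by (a) and (d). Then traverse the rest of $\tau(X)$, pairing $e_i$ with $w_{i+2}$ and letting the center wait during spikes. Outside the spikes, the distance is at least $1.5/\sqrt2-O(\eta)>1$. On the spikes, it exceeds 1 by (b) and (e), because every remaining $g_{x'}$ has $x'<t$.

This path joins the side on which $\sigma$ has ended to the side on which $\tau(X)$ has ended. It separates the final corner of the rectangle from the initial corner, so every weak matching meets it. ∎

For each of the $k-6$ values of $j$, choose $d$ linearly independent directions $\nu$ near $e_j$. The resulting $d(k-6)$ integers can be prescribed independently. As in Section 4.2, taking one curve per bit gives a shattered set. We take the largest power of two $M$ with $k+8M\le m$, and we use (2) for the upper bound.

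**Theorem 4.8.** *For $d\ge2$, $k\ge7$ and $m\ge k+16$,*
$$\widehat{\mathrm{VC}}(d,k,m)\ge d(k-6)\left\lfloor\log\tfrac{m-k}{8}\right\rfloor.$$
*If $d\ge2$ is fixed, $k\to\infty$ and $\log m/\log k\to\infty$, then $\widehat{\mathrm{VC}}(d,k,m)=(1+o(1))\,dk\log m$.*

## 5 Conclusion.

For short centers, we have determined the leading term of the VC dimension under the planar Fréchet distance, and under the weak Fréchet distance in every fixed dimension $d\ge2$. In this regime, forbidding backward moves multiplies the VC dimension by a factor between $3/2-o(1)$ and $2-1/d+o(1)$. The two values coincide in the plane. The exact factor for $d\ge3$ remains open, as does the leading constant when $m$ is polynomial in $k$.
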